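# Open Multi-agent Multi-armed Bandit on Permissionless Blockchains: Logarithmic Regret and Its Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the open multi-agent multi-armed bandit (MA-MAB) of Xu and Klabjan (2026) and its permissionless blockchain version (PB-MA-MAB), in which honest and malicious agents arrive and depart at Poisson rates. For growing populations, their regret bound contains a $\log^2T$ term and requires a two-to-one honest majority. We remove this term and locate the threshold for logarithmic regret. Let $\epsilon$ be the larger of the honest agents' relative leads in arrival rate and in net growth rate. Let $\Gamma$ be the sum of the inverse gaps and $\Delta$ the smallest gap. If $\epsilon>0$, the honest agents can attain group regret $O((\Gamma+\epsilon^{-2}\Delta^{-1})\log T)$, plus a term linear in their initial number, even when an adversary selects who departs. If $\epsilon<0$ and the initial agents supply no permanent honest majority, the optimal order is $T\log T$. The leading term of our upper bound is optimal up to a universal constant under the earlier assumptions. Without departures or an initial honest majority, it is optimal for every $\epsilon>0$. Without malicious agents, we obtain the exact asymptotic regret $4\Gamma\log T$ for Gaussian rewards.

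## 1 INTRODUCTION

In a multi-armed bandit (Lai and Robbins, 1985; Auer et al., 2002), a learner repeatedly chooses among arms with unknown rewards and is judged by its regret against the best arm. When several agents face the same arms, they can share the cost of exploration. For a fixed pool of honest agents, the whole group can achieve the regret order of a single learner (Wang et al., 2020; Chen et al., 2023).

A permissionless blockchain has no fixed pool. Xu and Klabjan (2026) model it through Poisson arrivals and departures. With $M_0$ initial agents and a growing population, they state a regret bound of order
$$M_0+\log T+\frac{\log^2T}{M_0},$$
and they leave open the problem of matching bounds for all consistent algorithms. The later heterogeneous framework of Xu (2026) also gives a $\log^2T$ term under linear growth.

Malicious agents make the problem harder. Robust methods for fixed populations give each honest agent regret of order $\log T$ (Zhu et al., 2023), or give the group regret of order $\log^2T$ (Hu et al., 2025). In an open system, about $T$ honest agents make about $T^2$ pulls. Logarithmic group regret therefore requires almost all of them to adopt a public recommendation without testing it. That recommendation must come from agents of unknown type, a constant fraction of whom may lie and any of whom may leave.

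This leads to our question: *For which arrival and departure rates can the honest agents attain logarithmic group regret, and at what cost?*

### 1.1 Main Contributions

We show that the sign of one parameter, the honest margin $\epsilon$, decides whether logarithmic regret is possible. An honest majority among the agents present is not required, since a majority among arrivals suffices.

On the methodological side, we assign exploration to small committees. A panel estimates all arms, and a larger jury is called only to settle a dispute within the panel. Jurors are retested at random and lose weight when they change their votes. This keeps a juror's expected work independent of $\epsilon$.

On the analytical side, Theorem 2 is our main result. It removes the $\log^2T$ term from Theorems 3 and 4 of Xu and Klabjan (2026) under weaker conditions on the rates. Theorems 3 and 4 below give matching lower bounds, and Theorem 5 establishes the threshold. Theorems 1 and 3 determine the exact constant when all agents are honest.

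## 2 PROBLEM FORMULATION

### 2.1 Open Multi-agent Multi-armed Bandit

There are $K$ arms with means $\mu=(\mu_1,\dots,\mu_K)\in(0,1)^K$, not all equal. Each pull of an arm returns an independent draw from that arm's 1-sub-Gaussian distribution. Put
$$\mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i,\qquad \Delta=\min_{\Delta_i>0}\Delta_i,\qquad \Gamma=\sum_{\Delta_i>0}\frac1{\Delta_i}.$$

The system starts with $M_0$ agents. In each round, $\mathrm{Pois}(\lambda_A)$ agents arrive, and every agent present pulls an arm and may post a public message. Then $\mathrm{Pois}(\lambda_D)$ agents depart, or all of them if fewer are present. This is the special case of the next model with no malicious agents.

### 2.2 Permissionless Blockchain Bandit

**Blockchain formulation.** Each agent is honest ($H$) or malicious ($B$), and types are hidden. The initial agents, or *founders*, number $M_0^H$ and $M_0^B$. Each round has four steps.

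1. $\mathrm{Pois}(\lambda_A^H)$ honest and $\mathrm{Pois}(\lambda_A^B)$ malicious agents arrive. The chain registers their keys in uniformly random order, as it did for the founders.
2. Honest agents check in, and malicious agents may do so. The chain then publishes fresh random bits.
3. Each honest agent pulls an arm, and agents post messages.
4. $\mathrm{Pois}(\lambda_D^H)$ honest and $\mathrm{Pois}(\lambda_D^B)$ malicious agents depart, or all agents of that type if fewer are present.

All Poisson counts are independent. The chain is an ideal authenticated record, readable by newcomers, that lists each round's messages in registration order. A departure is visible only as silence.

An adversary controls the malicious agents and selects which agents of each type depart. It knows the instance, the protocol, the types and the entire past, including the current round's honest messages. It does not know future randomness.

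Let $N_i(T)$ count the pulls of arm $i$ by honest agents through round $T$. The objective is
$$\mathcal R_T(\mu)=\sup_{\text{adversaries}}\ \mathbb E\sum_i\Delta_iN_i(T).$$

**Honest margin.** Let $g^H=\lambda_A^H-\lambda_D^H$ and $g^B=(\lambda_A^B-\lambda_D^B)_+$. Except in Theorem 1, we assume $g^H>0$, which is exactly when the earlier bound contains $\log^2T$. Define
$$\epsilon_{\rm in}=\frac{\lambda_A^H-\lambda_A^B}{\lambda_A^H+\lambda_A^B},\qquad \epsilon_{\rm net}=\frac{g^H-g^B}{g^H+g^B},\qquad \epsilon=\max\{\epsilon_{\rm in},\epsilon_{\rm net}\}.$$

**Remark.** Xu and Klabjan (2026) condition on successful consensus in every round, and our ideal chain plays the same role. They do not specify who departs, so we allow the worst case. The public random bits are an additional assumption, familiar from committee selection in Algorand (Gilad et al., 2017). Section 4.2 explains when they can be dropped.

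## 3 METHODOLOGY

Neither protocol needs to know $T$ or the gaps.

### 3.1 Open Multi-agent Multi-armed Bandit

Call the rounds in which some agent is present *steps* $v=1,2,\dots$, and let $f(v)=(v+2)^2\log^2(v+2)$.

**Arm selection.** At step $v$, the oldest agent present is the *explorer*. It pulls an arm maximizing
$$\hat\mu_{i,n_i}+\sqrt{2\log f(v)/n_i}$$
and posts the reward. Here $n_i$ counts earlier explorer pulls of arm $i$, and $\hat\mu_{i,n}$ averages the first $n$ of them. An untried arm has infinite index. All other agents pull the arm that explorers have pulled most often. Ties go to the lowest index.

### 3.2 Permissionless Blockchain Bandit

The protocol knows the rates. Suppose $\epsilon>0$. Let $\theta$ be the largest power of $1/2$ not exceeding $\epsilon/128$, and define $J$ by $2^{J+2}=1/\theta$.

**Epochs.** For $k\ge0$, put $t_k=2^{2^k}$ and $\ell=\ell_k=11\log t_k$. Search $k$ starts in round $t_k$ with all arms active and is stopped at the start of round $2t_k$. Its lowest-numbered active arm is the recommendation for rounds $2t_k\le t<2t_{k+1}$. Honest agents with no assigned pull play the current recommendation, which is initially arm 1.

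A search runs in phases $r=1,2,\dots$, with parameters
$$d=2^{-r},\qquad u=10\cdot4^r,\qquad s=u\max\{K,(J+1)^2\},\qquad b=1+\lceil 8\lambda_D^Hs/\theta^2\rceil.$$

**Committee selection.** A committee with tolerance $\eta\ge\theta$ has $n=b\lceil\ell/(\eta^2b)\rceil$ members. It works in *shifts* of $s$ rounds, and no two shifts overlap.

- If $\epsilon=\epsilon_{\rm in}$, it is *recruited from arrivals* in $n/b$ shifts. Each shift starts at the next round with at least $b$ registrations and uses the first $b$ of them.
- Otherwise it is *recruited from check-ins* in one shift. This starts at the next round with at least $n$ check-ins and uses a uniformly random $n$ of them.

**Panel.** Each phase begins with a committee of tolerance $1/64$. Every member pulls every active arm $u$ times and reports the averages. A missing or invalid report is recorded as 0.

**Jury.** A jury on $(i,z)$ is a committee of tolerance $\theta$ that compares $\mu_i$ with $z$. Each shift passes through levels $j=0,\dots,J$, which takes at most $s$ rounds.

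A juror serving at level $j$ makes $(j+1)u$ fresh pulls of arm $i$. It votes $Y_j=1$ if their average exceeds $z$, and $Y_j=-1$ otherwise. A missing or invalid vote is recorded as 1. Everyone serves at level 0. After the votes of a level are recorded, an independent fair public coin for each serving juror decides whether it continues.

Let $I_j$ indicate service at level $j$. A juror's weights and score are
$$w_0=1,\qquad w_j=w_{j-1}-2^{j+1}\theta\,\mathbf 1\{Y_j\ne Y_{j-1}\},\qquad V_j=w_jY_j,$$
$$S=V_0+\sum_{j=1}^J2^jI_j(V_j-V_{j-1}).$$
The verdict is *high* if the scores have a positive sum, and *low* otherwise.

**Aggregation.** Let $n$ be the panel size, and let $W$ initially be the whole panel. Process the active arms in turn, keeping the same set $W$ throughout the phase. A number $x$ is *supported* for arm $i$ if at least $n/4$ members of $W$ reported a value within $d$ of $x$ for that arm.

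While the smallest and largest supported numbers differ by more than $6d$, call a jury on $(i,z)$, where $z$ is their midpoint.

- After *high*, delete from $W$ everyone whose report on $i$ is below $z-2d$.
- After *low*, delete everyone whose report on $i$ is above $z+2d$.

Then let $\tilde\mu_i$ be the smallest supported number, or 0 if there is none.

**Update.** At the end of the phase, keep the active arms with $\tilde\mu_i\ge\max_{i'}\tilde\mu_{i'}-12d$.

## 4 REGRET UPPER BOUNDS

Throughout, $C$ denotes a universal constant and $C'$ a constant with the stated dependence. All proofs are in Appendix C.

### 4.1 Open Multi-agent Multi-armed Bandit

**Theorem 1.** *Suppose all agents are honest. For all $\lambda_A,\lambda_D\ge0$ and $T\ge2$, the protocol of Section 3.1 satisfies*
$$\mathcal R_T(\mu)\le4\Gamma\log T+C'\big(\log^{2/3}T+M_0+\lambda_A\big),$$
*where $C'$ depends only on $\mu$.*

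**Remark (Comparison with earlier bounds).** This improves Theorems 1 and 2 of Xu and Klabjan (2026). Their Theorems 8, 9, 12 and 13 state lower bounds of order $M_0\log T$ and $\log^2T$ for enlarged classes of consistent algorithms. Our protocol belongs to these classes, so those bounds cannot hold for every member.

### 4.2 Permissionless Blockchain Bandit

**Theorem 2.** *Suppose $\epsilon>0$. For all $T\ge1$, the protocol of Section 3.2 satisfies*
$$\mathcal R_T(\mu)\le C\Big(\Gamma+\frac1{\epsilon^2\Delta}\Big)\log T+C'(M_0^H+1),$$
*where $C'$ depends only on $\mu$, the four rates and $(M_0^B-M_0^H/2)_+$.*

**Remark (Comparison with earlier bounds).** Theorems 3 and 4 of Xu and Klabjan (2026), the latter through their Lemma 4, require
$$\sqrt{\lambda_A^H+\lambda_D^B}-\sqrt{2\lambda_A^B+2\lambda_D^H}\ge1,\qquad M_0^H>2M_0^B.\tag{1}$$
Together with $g^H>0$, this implies $g^H>2g^B$, and hence $\epsilon>1/3$. Theorem 2 then gives $C\,\Gamma\log T+O(M_0^H)$, without conditioning on the population. The coefficient of $\log T$ depends on neither the rates nor the number of agents.

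**Remark (The additive term).** Unlike the coefficient stated in their bounds, our coefficient of $M_0^H$ depends on the instance, and we have not optimized it. It is especially large when $\lambda_D^H>0$ and committees must wait for large groups of arrivals.

**Remark (Public randomness).** If $\epsilon_{\rm in}>0$, no random bits are needed. Use $\epsilon_{\rm in}$ in place of $\epsilon$, and replace each jury's procedure by a majority of level-$J$ votes from all its members. This multiplies the term $1/(\epsilon_{\rm in}^2\Delta)$ by $O(\log(2/\epsilon_{\rm in}))$. That factor is a constant under the assumptions of their Theorem 3.

## 5 REGRET LOWER BOUNDS

In this section rewards are Gaussian with variance 1. Protocols may know $T$, the rates and the numbers of founders. A protocol is *consistent* if $\mathcal R_T(\mu)=o(T^a)$ for all $\mu$ and all $a>0$. The first bound covers both models.

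**Theorem 3.** *Every consistent protocol satisfies $\liminf_{T\to\infty}\mathcal R_T(\mu)/\log T\ge4\Gamma$.*

Thus Theorem 1 has the optimal constant for a growing population. Under (1), Theorem 2 has the optimal leading term up to a universal factor. This gives the matching bounds in $T$ that Xu and Klabjan (2026) ask for.

### 5.1 Without Departures

**Theorem 4.** *Suppose $\lambda_D^H=\lambda_D^B=0$, $\epsilon>0$ and $M_0^B\ge M_0^H$. Every consistent protocol satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\mu)}{\log T}\ge\frac1{16\epsilon^2\Delta}.$$

In this setting, Theorems 2–4 show that the optimal coefficient of $\log T$ is $\Theta(\Gamma+\epsilon^{-2}\Delta^{-1})$, with universal constants. The condition on founders excludes a permanent honest majority that newcomers could consult. It holds, for example, when the system starts empty.

### 5.2 With Departures

**Theorem 5.** *Suppose $\epsilon<0$, and that $\lambda_D^H>0$ or $M_0^B\ge M_0^H$. For every $\mu$ there are an instance $\mu'$ and a constant $c>0$ such that, for all large $T$, every protocol satisfies*
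$$\mathcal R_T(\mu)+\mathcal R_T(\mu')\ge c\,T\log T.$$

Agents that ignore the chain and run UCB separately incur group regret $O(T\log T)$. Below the threshold, communication therefore cannot improve the order of the regret on all instances.

# Appendix

## A CONCLUSION AND FUTURE WORK

The table summarizes the optimal dependence on $T$ for Gaussian rewards and a growing honest population.

| Setting | Optimal regret | Theorems |
|---|---|---|
| No malicious agents | $(4+o(1))\Gamma\log T$ | 1, 3 |
| $\epsilon\ge1/3$, which includes (1) | $\Theta(\Gamma\log T)$ | 2, 3 |
| $\epsilon>0$ | $\Theta(\log T)$ | 2, 3 |
| $\epsilon>0$, no departures, $M_0^B\ge M_0^H$ | $\Theta((\Gamma+\epsilon^{-2}\Delta^{-1})\log T)$ | 2, 3, 4 |
| $\epsilon<0$, and $\lambda_D^H>0$ or $M_0^B\ge M_0^H$ | $\Theta(T\log T)$ | 5 |

We do not settle the boundary $\epsilon=0$. We also do not prove that the term $\epsilon^{-2}\Delta^{-1}$ remains necessary when agents depart.

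## B RELATED WORK

**Open and batched bandits.** The closest works are Xu and Klabjan (2026) and Xu (2026), the second of which has no malicious agents. With honest agents, each round is a batch of externally imposed size. For such batches, Qiao and Wu (2026) prove regret $O(\alpha^2\Gamma\log(KN))$ over $N$ pulls, where $\alpha$ measures batch growth and is at least the first batch size. We therefore do not claim the logarithmic order in Theorem 1 as new. Its contribution is the exact constant with additive dependence on $M_0$.

**Robust multi-agent bandits.** Vial et al. (2021), Zhu et al. (2023), Xu and Klabjan (2024), and Hu et al. (2025) treat fixed populations. On a complete graph with malicious fraction $\alpha<1/2$, the leading term of Hu et al., summed over agents, is $\Gamma\log^2T/(1-2\alpha)$. Theorem 2 has a single logarithm while allowing order $T$ malicious agents and adversarially selected departures.

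## C PROOF OF THEORETICAL RESULTS

### C.1 Proof intuition and novelty

A reliable majority needs about $\epsilon^{-2}\log T$ agents, but a group that is nearly half honest needs only $O(\log T)$. The panel is such a group. Each jury discredits a quarter of it, so at most four juries are needed per phase, whatever the number of arms.

We borrow the explorer from Wang et al. (2020) and phased elimination from Even-Dar et al. (2006). The UCB calculation follows Lattimore and Szepesvári (2020, Chapter 8). Aggregation draws on dispute control (Beerliová-Trubíniová and Hirt, 2006) and on resolving a short candidate list with trusted data (Charikar et al., 2017). The score is a randomized telescoping sum, as in Rhee and Glynn (2015). The lower bounds combine change of measure (Lai and Robbins, 1985) with the classical simulation of honest parties (Lamport et al., 1982).

Our main new device is the weight loss in the score. Malicious jurors could inflate the variance of a telescoping sum by changing their votes late. Lemma 3 shows that the weight loss offsets this.

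We use the following standard inequalities.

- A binomial or hypergeometric count from $n$ draws deviates from its mean by at least $\eta n$, in a given direction, with probability at most $e^{-2\eta^2n}$ (Hoeffding, 1963).
- A Poisson variable $N$ satisfies $P(N\ge x)\le(e\,\mathbb EN/x)^x$ for $x>\mathbb EN$.
- For any event $\mathcal G$, data processing and the Bretagnolle–Huber inequality give (Lattimore and Szepesvári, 2020, Chapter 14)

$$\mathrm{KL}(P\|P')\ge P(\mathcal G)\log\frac1{P'(\mathcal G)}-\log2,\tag{2}$$
$$P(\mathcal G)+P'(\mathcal G^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{3}$$

### C.2 Lemmas

Put $p=1/2+\epsilon/8$. A committee is *fair* if it is recruited from arrivals, or if at least a fraction $p$ of the check-ins from which it is drawn are honest. In Lemmas 1–3, probabilities are conditional on the past before recruitment, and committees are allowed to finish.

**Lemma 1.** *With probability at least $1-2e^{-\ell}$, a fair committee of tolerance $\eta$ has at least $(p-\eta)n$ honest members, and at most $\eta^2n$ of them depart during their shifts.*

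*Proof.* Given the total arrival counts, the registered agents are independently honest with probability $(1+\epsilon_{\rm in})/2$. This is at least $p$ when we recruit from arrivals. Under either recruitment rule, Hoeffding's inequality bounds the failure probability of the first claim by $e^{-2\eta^2n}\le e^{-\ell}$.

The start of a shift is determined before its departure counts are drawn. The honest departure counts over all shifts therefore sum to a Poisson variable with mean at most $(n/b)s\lambda_D^H\le\eta^2n/8$. This sum reaches $\eta^2n$ with probability at most $(e/8)^{\eta^2n}\le e^{-\ell}$. ∎

**Lemma 2.** *With probability at least $1-(K+2)e^{-\ell}$, a fair panel has at least $31n/64$ honest members, and for each active arm at most $3n/64$ of them have a recorded report farther than $d$ from the mean.*

*Proof.* Draw in advance the rewards each honest member would see if it stayed. Each average errs by more than $d$ with probability at most $2e^{-ud^2/2}=2e^{-5}<1/64$. For a given arm, more than $2n/64$ averages err with probability at most $e^{-\ell}$. Take a union bound over arms, and apply Lemma 1 for the honest count and the departures. ∎

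Call *high* correct if $\mu_i>z-d$, and *low* correct if $\mu_i<z+d$.

**Lemma 3.** *A fair jury is correct with probability at least $1-4e^{-\ell}$.*

*Proof.* If $|\mu_i-z|<d$, both verdicts are correct. We treat $\mu_i\ge z+d$; the remaining case follows by negating all votes. Since $2^{J+2}\theta=1$, every sequence of votes satisfies
$$0<w_j\le1,\qquad |S|\le1+\sum_{j=1}^J2^{j+1}=\frac1\theta-3.\tag{4}$$

*Malicious jurors.* Let $S_j$ be a juror's partial score through level $j$, and set
$$\Phi_j=e^{-\theta S_j}\big(1+2^j\theta I_j(V_j+w_j)\big).$$
Then $\Phi_0\le e^\theta$ and $\Phi_J\ge e^{-\theta S}$. We claim that, whatever the next vote is,
$$\Phi_{j+1}\le e^{-\theta S_j}\big(1+2^{j+1}\theta I_{j+1}(V_j+w_j)\big).\tag{5}$$
Equality holds if $I_{j+1}=0$ or the vote is unchanged. Otherwise write $a=2^{j+1}\theta$, $w=w_j$ and $w'=w_{j+1}=w-2a$.

For a change from $-1$ to $1$, (5) reads $e^{-a(w+w')}(1+2aw')\le1$, which holds because $w'\le w$. For a change from $1$ to $-1$, it reads $e^{a(w+w')}\le1+2aw$, which holds because
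$$a(w+w')=2aw-2a^2\le2aw-\tfrac12(2aw)^2\le\log(1+2aw).$$

Condition on the past just before the continuation coins are drawn. The right sides of (5) for different jurors are then independent, and each has mean equal to that juror's $\Phi_j$. Hence the product of $\Phi_j$ over the malicious jurors of a shift is a supermartingale. Iterating over shifts gives
$$\mathbb E\exp\Big(-\theta\sum_{\text{malicious}}(S+1)\Big)\le1.\tag{6}$$

*Honest jurors.* Draw an honest juror's votes at all levels in advance, and let $\tilde S$ be the score it would have if it stayed. Its vote at level $j$ is $-1$ with probability at most $e^{-5(j+1)}\le8^{-j-1}$. Its vote therefore changes at level $j$ with probability at most $2\cdot8^{-j}$.

The coins are independent of these votes and $\mathbb EI_j=2^{-j}$, so $\mathbb E\tilde S=\mathbb EV_J$. Since $1-V_J\le(1-w_J)+2\cdot\mathbf 1\{Y_J=-1\}$,
$$\mathbb E(1-\tilde S)\le\sum_{j\ge1}2^{j+1}\theta\cdot2\cdot8^{-j}+2\cdot8^{-J-1}\le3\theta.$$
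By Minkowski's inequality,
$$\|1-\tilde S\|_2\le\frac2{\sqrt8}+\sum_{j\ge1}2^{j+1}\big(2^{-j}\cdot2\cdot8^{-j}\big)^{1/2}=\frac5{\sqrt2}<\sqrt{13}.$$
By (4), $|\theta(1-\tilde S)|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\theta(1-\tilde S)}\le e^{16\theta^2}$. Given the past when a shift is seated, its scores $\tilde S$ are independent. Thus
$$\mathbb E\exp\Big(\theta\sum_{\text{honest}}(1-16\theta-\tilde S)\Big)\le1.\tag{7}$$

*The verdict.* Apply Markov's inequality to (6) and (7), and apply Lemma 1. By (4), each honest departure changes the total score by at most $2/\theta$. Let $n_H$ be the number of honest jurors. Outside an event of probability $4e^{-\ell}$,
$$\sum S\ge n_H(1-16\theta)-(n-n_H)-\frac{2\ell}\theta-2\theta n\ge n\Big(\frac\epsilon4-22\theta\Big)>0.$$
Here we used $n_H\ge(p-\theta)n$, $\ell\le\theta^2n$ and $\theta\le\epsilon/128$. ∎

For the majority jury of Section 4.2, each honest vote errs with probability at most $8^{-J-1}\le\theta$. The argument of Lemma 2 then gives at least $(p-4\theta)n>n/2$ correct votes, so Lemma 3 holds for it as well. Each of its jurors makes $(J+1)u$ pulls, which accounts for the extra logarithmic factor.

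**Lemma 4.** *Every phase calls at most four juries. Suppose an optimal arm is active, the panel satisfies the conclusion of Lemma 2, and all verdicts are correct. Then that arm survives the phase, and every survivor has $\Delta_i\le24d$.*

*Proof.* When a jury is called, the smallest supported number is below $z-3d$, so its supporters reported below $z-2d$. Likewise, the supporters of the largest reported above $z+2d$. Either verdict deletes at least $n/4$ members of $W$, which proves the first claim.

A correct verdict deletes only members whose report on the disputed arm errs by more than $d$. It therefore deletes at most $3n/64$ honest members. At all times, each active arm's true mean has at least
$$\frac{31n}{64}-4\cdot\frac{3n}{64}-\frac{3n}{64}=\frac n4$$
supporters in $W$. Hence $|\tilde\mu_i-\mu_i|\le6d$, and the update rule gives both conclusions. ∎

### C.3 Proof of Regret Upper Bounds in Section 4

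#### C.3.1 Proof of Theorem 1

Draw the explorers' rewards for each arm in advance. Their sequence of choices, indexed by step, is then independent of all population counts.

Fix an optimal arm $*$ and $0<\zeta\le\Delta/4$. Let $F_v$ be the event that $\hat\mu_{*,n}+\sqrt{2\log f(v)/n}\le\mu^*-\zeta$ for some $n\ge1$. These events decrease in $v$, and
$$P(F_v)\le\frac1{f(v)}\sum_{n\ge1}e^{-n\zeta^2/2}\le\frac2{\zeta^2f(v)}.$$
Suppose the explorer at step $v$ pulls a suboptimal arm $i$ that already has $n\ge2\log f(v)/(\Delta_i-2\zeta)^2$ explorer pulls. Comparing indices shows that
$$F_v\text{ occurs}\quad\text{or}\quad\hat\mu_{i,n}\ge\mu_i+\zeta.\tag{8}$$
Summing over $v$ and $n$, the expected number of explorer pulls of $i$ is at most
$$\frac{2\log f(T)}{(\Delta_i-2\zeta)^2}+1+\frac4{\zeta^2}.$$
With $\zeta=\min\{\Delta/4,\log^{-1/3}T\}$, the explorers' regret is at most $4\Gamma\log T+C'\log^{2/3}T$.

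For the other agents, take $\zeta=\Delta/4$. If they pull a suboptimal arm at step $v+1$, that arm received its $h$-th explorer pull, where $h=\lceil v/K\rceil$, at a step in $[h,v]$. Once $v$ exceeds a constant depending on $\mu$, (8) applies to this pull. The event therefore has probability at most
$$P(F_h)+Ke^{-(h-1)\Delta^2/32}\le C'/f(v+1).$$
Enlarging $C'$ covers the remaining $v$.

Every round with an arrival is a step. So the population at step $v$ is at most $M_0$ plus the sum of the first $v$ nonzero arrival counts. If $\lambda_A>0$, each such count has mean $\lambda_A/(1-e^{-\lambda_A})\le\lambda_A+1$. By independence, the other agents' regret is at most
$$C'\sum_{v\ge1}\frac{M_0+(\lambda_A+1)v}{f(v)}.$$
Since $\sum_vv/f(v)<\infty$, the theorem follows. ∎

#### C.3.2 Proof of Theorem 2

Let $r_*=\lfloor\log_2(48/\Delta)\rfloor$, and let $s_*,b_*$ be the values of $s,b$ in phase $r_*$. By Lemma 4, the first $r_*$ phases of search $k$ use at most $5r_*$ committees. Each has size at most $(\ell_k+b_*)/\eta^2$.

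Let $\mathcal E_k$ be the event that these phases finish before round $2t_k$, their panels satisfy the conclusion of Lemma 2, and their juries are correct. We first show that
$$P(\mathcal E_k^c)\le t_k^{-10}\qquad\text{for all }k\ge k_0,\tag{9}$$
where $k_0$ has the dependence allowed for $C'$.

*Recruitment from arrivals.* All committees are fair. Each round has at least $b_*$ registrations with a fixed probability $q>0$. There are $O(\log t_k)$ shifts, and each waits more than $\sqrt{t_k}$ rounds with probability at most $(1-q)^{\lfloor\sqrt{t_k}\rfloor}$. If none does, the phases take $O((s_*+\sqrt{t_k})\log t_k)$ rounds, which is less than $t_k$ for large $k$.

*Recruitment from check-ins.* Consider the event that each of the four count sequences, summed over any interval in $[1,2t_k]$, is within $t_k^{3/4}$ of its mean. By the Chernoff bound, it fails with probability at most $Ct_k^2e^{-c\sqrt{t_k}}$, where $c>0$ depends on the rates. On this event, the populations at check-in in rounds $t_k\le t<2t_k$ satisfy
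$$M_t^H\ge M_0^H+g^Ht-2t_k^{3/4},\qquad M_t^B\le M_0^B+g^Bt+\lambda_D^B+2t_k^{3/4}.$$
For the second bound, count from the last time the malicious population was empty, if there was one.

Put $\rho=(1-p)/p=(4-\epsilon)/(4+\epsilon)\ge3/5$. Here $\epsilon=\epsilon_{\rm net}$, so $g^B=\frac{1-\epsilon}{1+\epsilon}g^H<\rho g^H$. For large $k$,
$$M_t^B-\rho M_t^H\le(M_0^B-M_0^H/2)_+-(\rho g^H-g^B)t_k+\lambda_D^B+4t_k^{3/4}\le0.$$
Also, $M_t^H$ exceeds every committee size in these phases. The committees are therefore fair, start without waiting, and finish within $5r_*s_*<t_k$ rounds.

Under either rule, Lemmas 2 and 3 bound the probability that some fair committee fails by $5r_*(K+4)t_k^{-11}$. This proves (9).

*Regret outside $\mathcal E_k$.* The rounds before $2t_{k_0}$ cost at most $C'(M_0^H+1)$ in expectation. Charge every later pull to the search that assigned or recommended it. Only searches with $k\ge k_0$ and $t_k\le T$ are charged.

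All pulls charged to search $k$ occur before round $2t_k^2$. There are at most $2t_k^2(M_0^H+A)$ of them, where $A\sim\mathrm{Pois}(2\lambda_A^Ht_k^2)$. By Cauchy–Schwarz and (9), their expected cost on $\mathcal E_k^c$ is at most $4(M_0^H+\lambda_A^H+1)/t_k$. This is summable in $k$.

*Regret on $\mathcal E_k$.* By Lemma 4, an arm active in phase $r\le r_*$ has $\Delta_i\le48\cdot2^{-r}$. Since $24\cdot2^{-r_*}<\Delta$, only optimal arms survive phase $r_*$. Later phases and the recommendation thus cost nothing. The panels cost at most
$$64^2(\ell_k+b_*)\sum_{\Delta_i>0}\Delta_i\sum_{r:\,2^r\le48/\Delta_i}10\cdot4^r\le C(\ell_k+b_*)\Gamma.$$

On $\mathcal E_k$, every jury with nonzero cost is called in a phase $r\le r_*$ on an arm with gap at most $48\cdot2^{-r}$. We bound the expected cost of all juries with these two properties, without conditioning on $\mathcal E_k$. Given the past at its call, a jury makes at most $u\sum_{j\ge0}(j+1)2^{-j}=4u$ expected pulls per juror. As $\theta>\epsilon/256$, the expected cost is at most
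$$\sum_{r\le r_*}4\cdot\frac{\ell_k+b_*}{\theta^2}\cdot(40\cdot4^r)\cdot(48\cdot2^{-r})\le\frac{C(\ell_k+b_*)}{\epsilon^2\Delta}.$$

Finally, $\ell_k$ doubles with $k$, and $\ell_k<b_*$ for at most $b_*$ values of $k$. Hence
$$\sum_{k:\,t_k\le T}(\ell_k+b_*)\le44\log T+b_*^2.$$
Adding the contributions proves the theorem. ∎

### C.4 Proof of Regret Lower Bounds in Section 5

Fix a suboptimal arm $i$ and $0<\gamma<1-\mu^*$. Obtain $\mu'$ from $\mu$ by raising $\mu_i$ to $\mu^*+\gamma$, and put $\delta=\Delta_i+\gamma<1$. Let $\phi,\phi'$ be the two reward densities of arm $i$. Under $\mu'$, every other arm has gap at least $\gamma$.

#### C.4.1 Proof of Theorem 3

Let the malicious agents stay silent and the oldest agents depart first. By the chain rule, the laws $P,P'$ of the history under $\mu,\mu'$ satisfy $\mathrm{KL}(P\|P')=\delta^2\,\mathbb EN_i(T)/2$.

Let $\mathcal G$ be the event that honest agents make at least $g^HT^2/8$ pulls of arms other than $i$. By the law of large numbers, they make at least $g^HT^2/4$ pulls in total with probability tending to 1. Consistency and Markov's inequality then give
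$$P(\mathcal G)\to1,\qquad P'(\mathcal G)\le\frac{8\mathcal R_T(\mu')}{\gamma g^HT^2}\le T^{-2+o(1)}.$$
By (2), $\liminf\mathbb EN_i(T)/\log T\ge4/\delta^2$. The adversary is the same for all $i$, so we may let $\gamma\to0$, multiply by $\Delta_i$ and sum. ∎

#### C.4.2 Proof of Theorem 4

Theorem 3 covers $\epsilon=1$, so assume $\epsilon<1$. Choose $i$ with $\Delta_i=\Delta$.

An *imitator* is a malicious agent that runs the honest protocol on rewards simulated from the other instance. An agent is in *camp 1* if its real or simulated rewards follow $\mu$, and in *camp 2* if they follow $\mu'$. Thus camp 1 is honest under $\mu$, and camp 2 is honest under $\mu'$.

Under both instances, let all malicious newcomers and $M_0^H$ randomly chosen malicious founders be imitators. The other malicious founders stay silent. The founders' camps then have the same law under both instances. Newcomers are independently in camp 1, with probability $(1+\epsilon)/2$ under $\mu$ and $(1-\epsilon)/2$ under $\mu'$.

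Consider the record of all registrations, the founders' camps, the protocol's random bits, and all real or simulated pulls and rewards. It omits the newcomers' camps. Let $P,P'$ be its laws. When the record is revealed in order, conditional laws differ only at a newcomer's reward from arm $i$.

Given the record so far, the newcomers' camps are independent, because the likelihood factors over agents. Let $\pi,\pi'$ be the two posterior probabilities that the agent now pulling arm $i$ is in camp 1. The posterior odds differ by the same factor as the prior odds, namely $\sigma=(\frac{1-\epsilon}{1+\epsilon})^2$. Hence
$$\pi'=\frac{\sigma\pi}{\sigma\pi+1-\pi},\qquad 0\le\pi-\pi'\le(1-\sigma)\pi\le4\epsilon\pi.$$
By $\mathrm{KL}\le\chi^2$ and the convexity of $1/x$, this reward contributes at most
$$(\pi-\pi')^2\int\frac{(\phi-\phi')^2}{\pi'\phi+(1-\pi')\phi'}\le(\pi-\pi')^2(e^{\delta^2}-1)\le32\epsilon^2\delta^2\pi.$$
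Under $P$, $\pi$ is the conditional probability that the pull is honest. The chain rule therefore gives
$$\mathrm{KL}(P\|P')\le32\epsilon^2\delta^2\,\mathbb EN_i(T).\tag{10}$$

Let $\mathcal G$ be the event that at least $\lambda_A^HT/4$ newcomers registered by round $T/2$ never pull arm $i$ through round $T$. At most $N_i(T)$ honest agents pull it, so consistency gives $P(\mathcal G)\to1$.

Under $P'$, given the record, each such newcomer is honest with probability $(1+\epsilon)/2$. If honest, it incurs regret at least $\gamma T/2$. Hence $\mathcal R_T(\mu')\ge P'(\mathcal G)\gamma\lambda_A^HT^2/16$, and $P'(\mathcal G)\le T^{-2+o(1)}$.

By (2) and (10), $\liminf\mathbb EN_i(T)/\log T\ge1/(16\epsilon^2\delta^2)$. Multiply by $\Delta$ and let $\gamma\to0$. ∎

#### C.4.3 Proof of Theorem 5

Since $\epsilon<0$, we have $\lambda_A^B>\lambda_A^H$ and $g^B>g^H$. We construct one experiment $Q$ that the adversary can reproduce, with positive probability, under either instance. Camps and imitators are as in the preceding proof.

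*The experiment.* Put $\kappa=g^H/2$. In round $t$, each camp $h\in\{1,2\}$ receives $\mathrm{Pois}(\kappa)$ *permanent* agents and $A_t^h\sim\mathrm{Pois}(\lambda_A^H-\kappa)$ *temporary* agents. At the end of the round, its $D_t^h\sim\mathrm{Pois}(\lambda_D^H)$ oldest remaining temporary agents fall silent for good.

In addition, $A_t^0\sim\mathrm{Pois}(\lambda_A^B-\lambda_A^H)$ agents register and never speak, and we draw $D_t^0\sim\mathrm{Pois}(\lambda_D^B)$. All these counts are independent. Let $\Omega$ be the event that, for both $h$ and all $t$,
$$\sum_{\tau\le t}(A_\tau^h-D_\tau^h)\ge0,\qquad\sum_{\tau\le t}(A_\tau^0+D_\tau^h-D_\tau^0)\ge0.$$
These four walks have positive drifts, equal to $g^H/2$ or $g^B-g^H$. Their increments from round 2 onward therefore have partial sums that all stay above some fixed $-L$ with probability at least $1/2$. Independently, large values of $A_1^0,A_1^1,A_1^2$ put all four walks above $L$ in round 1 with positive probability. Thus $Q(\Omega)>0$.

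*Reproducing the experiment.* Under $\mu$, the adversary uses Poisson thinning to split honest arrivals into the two streams of camp 1. It splits malicious arrivals into the two streams of camp 2 and the silent stream. The real departure counts are $D_t^1$ and $D_t^0$, and it draws $D_t^2$ itself. It takes honest departures from the temporary agents of camp 1, and malicious departures from malicious agents that are silent. On $\Omega$ this is always possible. Under $\mu'$, it exchanges the roles of the camps.

*Founders.* If $M_0^B\ge M_0^H$, place $M_0^H$ founders in each camp, never remove them, and keep the rest silent.

Otherwise $\lambda_D^H>0$, and we keep all malicious founders silent. With positive probability, nobody arrives in round 1 and all honest founders depart at its end. Their first rewards under $\mu$ and $\mu'$ can be coupled to agree with probability at least $(\int\min\{\phi,\phi'\})^{M_0^H}$. On these events, start the experiment in round 2. This changes only the constant $c$, by a factor independent of the protocol.

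*Regret.* On $\Omega$, a pull of $i$ by camp 1 costs $\Delta_i$ under $\mu$. Any other pull by camp 2 costs at least $\gamma$ under $\mu'$.

Condition on the whole population process except the camps of the permanent newcomers. This determines $\Omega$ and leaves those camps independent and uniform. Fix a permanent newcomer registered by round $T/2$, and let $Q_1,Q_2$ be the laws given its camp. They differ only in its rewards from arm $i$.

Let $x$ be its expected number of pulls of $i$ under $Q_1$, and $y$ its expected number of other pulls under $Q_2$. Then $\mathrm{KL}(Q_1\|Q_2)=x\delta^2/2\le x/2$. The agent makes at least $T/2$ pulls. Applying (3) to the event that more than $T/4$ of them are of arm $i$ gives
$$x+y\ge\frac T8e^{-x/2}.$$
If $x<\log T$, the right side exceeds $\sqrt T/8$. Hence $x+y\ge\log T$ for all large $T$.

The number of such newcomers has mean $2\kappa\lfloor T/2\rfloor$ and is independent of $\Omega$. Each belongs to either camp with probability $1/2$. Summing over them,
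$$\mathcal R_T(\mu)+\mathcal R_T(\mu')\ge Q(\Omega)\,\min\{\Delta_i,\gamma\}\,\kappa\lfloor T/2\rfloor\log T.\qquad∎$$
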